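# Notes on the optimal barrier parameter of the lifted $p$-order cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-order cone constraint on $l$ coordinates is usually handed to an interior-point method in a lifted form, with one extra variable per coordinate. Andersen, Roos and Terlaky gave a self-concordant barrier with parameter $4l+1$ for the lifted set.

For $1<p<2$ we determine how far the factor 4 can be reduced. The answer is $\gamma(p)=4/(p^2(3-p))$, and for fixed $p$ the optimal parameter is $\gamma(p)l+\Theta(\sqrt l)$. The lower bound holds for all self-concordant barriers, and the upper bound comes from an explicit one. We also show that $\gamma(p)$ is exactly the optimal parameter of the epigraph of $|x|^p$. For $p>2$ we do not determine the best factor, but we prove that it is strictly smaller than the factor for the conjugate exponent.

## 1 Introduction

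Let $p>1$, $\alpha:=1/p$ and $\beta:=1-\alpha$. The constraint $\|x\|_p\le r$, where $x\in\mathbf R^l$, holds if and only if some $t\in\mathbf R^l$ satisfies

$$
\begin{array}{lrcll}
(LPC)&\sum_{i=1}^l t_i&\le&r,&\\
&|x_i|&\le&t_i^{\alpha}r^{\beta},&i=1,\dots,l,\\
&r,\ t_i&\ge&0,&i=1,\dots,l.
\end{array}
$$

We call the set $S_{p,l}$ of solutions $(r,t,x)$ the *lifted $p$-order cone*. It is the set (27) of Andersen, Roos and Terlaky [1], whose main theorem supplies it with a $(4l+1)$-self-concordant barrier. When $r=1$, each pair $(t_i,x_i)$ belongs to

$$E_p:=\{(t,x)\in\mathbf R^2:\ t\ge|x|^p\}.$$

Let $\nu(\Omega)$ denote the infimum of the parameters of the self-concordant barriers for a set $\Omega$. The standard bound on the number of Newton steps is proportional to the square root of the parameter. For $1<p<2$ we find this square root up to an additive constant:

$$
\sqrt{\gamma(p)l}+\frac{(p-1)(2-p)}{p(3-p)}\ \le\ \sqrt{\nu(S_{p,l})}\ \le\ \sqrt{\gamma(p)l}+5,
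\qquad \gamma(p):=\frac{4}{p^2(3-p)}. \tag{1}
$$

The factor $\gamma(p)$ decreases from 2 to 1 on this interval. To our knowledge, earlier results only place the best factor between 1 and 2.

Section 2 constructs a barrier for $E_p$. Section 3 turns it into a barrier for $S_{p,l}$, proves the lower bound, and compares the outcome with earlier work. The quadratic case $p=2$ is left aside.

## 2 The epigraph of $|x|^p$

Let $\Omega$ be a closed convex set which has interior points and contains no line. A *$\nu$-self-concordant barrier* for $\Omega$ is a convex $C^3$ function $F$ on $\operatorname{int}\Omega$ which tends to infinity at the boundary and satisfies

$$|D^3F[h,h,h]|\le2\|h\|^3,\qquad (DF[h])^2\le\nu\|h\|^2 .$$

Here and below, $\langle h,h'\rangle:=D^2F[h,h']$ and $\|h\|^2:=\langle h,h\rangle$ refer to the function and the point under discussion. Linear forms carry the dual norm, and we write $C:=\frac12D^3F$. We need the following standard facts.

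**Theorem 2.1** *Let $F$ be a $\nu$-self-concordant barrier for $\Omega$ and let $z\in\operatorname{int}\Omega$.*

1. *We have $\nu\ge1$, the Hessian is positive definite, and $|C[h,h',h'']|\le\|h\|\,\|h'\|\,\|h''\|$.*
2. *If $\|h\|<1$, then $z+h\in\operatorname{int}\Omega$.*
3. *If $z+h\in\Omega$, then $DF(z)[h]\le\nu$. If also $DF(z)[h]\ge0$, then $\|h\|\le3\nu$.*
4. *If $z+h\in\operatorname{int}\Omega$, then $DF(z+h)[h]\ge DF(z)[h]+\|h\|^2/(1+\|h\|)$.*

**Proof:** See [7, Sections 4.1 and 4.2] and [8, Chapter 2]. □

### 2.1 The construction

We cover $E_p$ by line segments and make the self-concordance inequality tight along each of them. Put $\tau:=p/2$ if $p<2$ and $\tau:=1/(p-1)$ if $p>2$, so that $0<\tau<1$. Define

$$
\delta:=\beta\tau,\quad \omega:=\frac{\alpha}{1-\delta},\quad \chi:=\frac{1-\tau}{1-\delta},\quad a:=\frac\omega\tau,\quad \mu:=\beta\chi,\quad k:=(1-\tau)^\alpha .
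$$

These numbers satisfy

$$
\omega+\mu=1,\quad \omega\tau+\chi=1,\quad \omega(1-\tau)=\alpha\chi,\quad a-\omega^2=a\chi,\quad \omega\mu=a\chi\delta. \tag{2}
$$

For $p<2$ we have $\omega=2/(p(3-p))$ and $a=(3-p)\omega^2=\gamma(p)$. For $p>2$ we have $\omega=\tau$ and $a=1$.

The function $ks(1-\tau s)^{-\alpha}$ increases from 0 to 1 on $[0,1]$. Hence every point of $\operatorname{int}E_p$ can be written uniquely as

$$t=\rho(1-\tau s),\qquad |x|=k\rho^\alpha s,\qquad \rho>0,\quad 0\le s<1 .$$

Our candidate is

$$g(t,x):=-a\ln\rho-\ln(1-s)-\mu s. \tag{3}$$

Evaluating it requires solving one monotone scalar equation. For $x\ge0$ its partial derivatives are

$$
g_t=-\frac{a(1-(1-\tau)s)}{\rho(1-s)},\qquad g_x=\frac{\chi s}{k\rho^\alpha(1-s)}. \tag{4}
$$

Indeed, by (2) these expressions reproduce the derivatives of (3) in $\rho$ and $s$.

We can also write $g=-a\ln t+\phi(u)$ with $u=|x|/t^\alpha$. The function $\phi$ is analytic on $[0,1)$, and $u\phi'(u)=\chi s^2/(1-s)$. It increases from 0 to infinity, so $g$ tends to infinity at the boundary of $E_p$. Moreover,

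$$u\phi'(u)=\chi(s^2+s^3)+O(s^4),\qquad (u/k)^2=s^2+2\alpha\tau s^3+O(s^4).$$

Thus $\phi(u)=\phi_2u^2+\phi_3u^3+O(u^4)$, and $g$ is $C^2$. If $p<2$, then $2\alpha\tau=1$, so $\phi_3=0$ and $g$ is $C^3$ across the line $x=0$.

### 2.2 Self-concordance

Scaling $\rho$ is a linear map of $(t,x)$ which changes $g$ by a constant. It is therefore enough to consider points $z=(t,x)$ with $\rho=1$ and $x>0$. Let

$$h:=(1-s)(-\tau,k),\qquad J:=\operatorname{diag}(1,\alpha),\qquad d:=Jz,\qquad Y:=\frac{\alpha\beta\chi s^2}{1-s}.$$

The point $z$ moves on a straight line as $s$ varies. Differentiating (4) once and twice in $s$ gives

$$\nabla^2g\,h=\frac{(-\omega,\ \chi/k)}{1-s},\qquad C[h,h,\cdot\,]=\langle h,\cdot\,\rangle .$$

Differentiating the identity $\nabla g(z)^TJz=-a$ once and twice in $z$ gives

$$\nabla^2g\,d=-J\nabla g,\qquad 2C[d,w,w']=-\langle Jw,w'\rangle-\langle w,Jw'\rangle .$$

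From these formulas, (2) and (4) we obtain

$$\|h\|^2=1,\qquad \langle d,h\rangle=-\omega,\qquad \|d\|^2=a+Y,\qquad C[d,d,d]=-a-(1+\alpha)Y$$

and

$$2C[d,d,h]=\Big(\omega+\frac{\alpha\beta\chi s}{1-s}\Big)+(\omega-\alpha\beta\chi s)=2\omega+Y .$$

The vector $v:=d+\omega h$ is orthogonal to $h$. Hence $C[h,h,h]=1$, $C[h,h,v]=0$ and

$$
\begin{aligned}
N&:=\|v\|^2=a-\omega^2+Y,\\
Q&:=C[h,v,v]=\omega-\omega^2+\tfrac12Y,\\
V&:=-C[v,v,v]=a-3\omega^2+2\omega^3+(1+\alpha-\tfrac32\omega)Y .
\end{aligned}
$$

Both $N$ and $Q$ are positive. In particular, the Hessian is positive definite.

Put $\lambda:=(2-p)\omega$ if $p<2$ and $\lambda:=1-\omega$ if $p>2$. In both cases substitution gives

$$N-2Q=\lambda^2,\qquad a-3\omega^2+2\omega^3=\lambda(a+\omega-2\omega^2).$$

The coefficient $1+\alpha-\frac32\omega$ equals $\frac p2\lambda$ in the first case and $(1+\frac1{2p})\lambda$ in the second. It therefore lies in $[0,\frac32\lambda]$, and

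$$0\le V\le\lambda(N+Q). \tag{5}$$

Since $\lambda^2=N-2Q$, every real $H$ satisfies

$$(H^2+N)^3-\big(H^3+3QH\pm\lambda(N+Q)\big)^2=(\lambda H\mp Q)^2\,(3H^2\mp2\lambda H+3N+2Q).$$

The right-hand side is nonnegative because $\lambda^2\le N$. By (5) it follows that

$$|H^3+3QH-V|\le(H^2+N)^{3/2}.$$

This is the self-concordance inequality in the direction $Hh+v$. By homogeneity and continuity it holds in all directions.

### 2.3 The parameter

Let $n:=(\nabla^2g)^{-1}\nabla g$, so that $\|Dg\|=\|n\|$, and let $L:=1-(1-\delta)s$. By (2) and (4),

$$Dg[h]=\omega+\mu s,\qquad Dg[v]=-a\chi(1-\delta s),\qquad N=\frac{a\chi(1-\delta s)L}{1-s}.$$

Consequently

$$
n=(\omega+\mu s)h-\frac{1-s}{L}\,v=s\Big(\mu+\frac{\omega\delta}{L}\Big)h-\frac{1-s}{L}\,d. \tag{6}
$$

Applying $Dg$ to the last expression and using $Dg[d]=-a$, we find

$$
a-\|n\|^2=\frac{\mu s^2\big(\alpha-\beta+(\beta-\delta)s\big)}{L}=
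\begin{cases}
\mu(\alpha-\beta)\,s^2(1+\delta s)/L,&p<2,\\[2pt]
-\mu(\beta-\alpha)\,s^2(1-s)/(1-\beta s),&p>2.
\end{cases} \tag{7}
$$

For $p>2$ the supremum of $\|n\|^2$ is therefore

$$\bar\gamma(p):=1+\frac{(p-2)^2}{p(p-1)}\max_{0\le s\le1}\frac{s^2(1-s)}{1-\beta s}. \tag{8}$$

**Proposition 2.1** *If $1<p<2$, then $g$ is a $\gamma(p)$-self-concordant barrier for $E_p$. If $p>2$, then $\nu(E_p)\le\bar\gamma(p)$.*

**Proof:** For $p<2$ the quantity (7) is nonnegative, which completes the proof of the first claim.

For $p>2$ we must remove the jump of $D^3g$ at $x=0$. Let

$$g_\epsilon:=g+\phi_3\big((u^2+\epsilon^2)^{3/2}-u^3\big).$$

This function is $C^3$ and scales as $g$ does, so again we only consider $\rho=1$. There $h$ and $d$ are bounded, and their Gram matrix dominates its positive definite value at $Y=0$. Hence $\nabla^2g$ is uniformly positive definite.

As $\epsilon\to0$, the first two derivatives of $g_\epsilon-g$ tend to zero uniformly. So do the third derivatives outside any neighborhood of $x=0$. The third derivative of $(u^2+\epsilon^2)^{3/2}$ lies in $[-6,6]$. Therefore, as $x,\epsilon\to0$, the form $D^3g_\epsilon$ is within $o(1)$ of a convex combination of the two one-sided limits of $D^3g$ at $(1,0)$. Both limits satisfy the self-concordance inequality for the same Hessian.

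It follows that for every $\eta>0$ and all sufficiently small $\epsilon$, the function $(1+\eta)g_\epsilon$ is a self-concordant barrier with parameter at most $(1+\eta)^2\bar\gamma(p)$. □

## 3 The lifted $p$-order cone

### 3.1 An upper bound

The general conic hull construction in [8, Section 5.1] multiplies the parameter by a constant. We use the same perspective transformation, together with an inequality of the compatibility type introduced there. The constant factor can be avoided because all $l$ constraints share the variable $r$.

**Proposition 3.1** *Let $1<p<2$, $\theta:=\gamma(p)$ and $K:=9/2$. Put $m:=1+K/\sqrt{\theta l}$ and $b:=K(K+\sqrt{\theta l})$. Then*

$$
m\sum_{i=1}^l\Big(g\Big(\frac{t_i}r,\frac{x_i}r\Big)-\theta\ln r\Big)-b\ln r-\ln\Big(r-\sum_{i=1}^lt_i\Big) \tag{9}
$$

*is a logarithmically homogeneous self-concordant barrier for $S_{p,l}$ with parameter $(\sqrt{\theta l}+K)^2+1$. If $p>2$, then $\limsup_{l\to\infty}\nu(S_{p,l})/l\le\bar\gamma(p)$.*

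**Proof:** For the moment let $g$ be any $\theta$-self-concordant barrier for $E_p$. Put

$$G(r,z):=g(z/r)-\theta\ln r,\qquad \Delta:=\theta-\|n\|^2\ge0,$$

where $n$, $C$ and the norm refer to $g$. Differentiation gives

$$D\Delta[w]=2C[n,n,w]-2\langle n,w\rangle. \tag{10}$$

By homogeneity we may take $r=1$. Write an arbitrary direction as $(\varrho,\ \varrho z+w')$. A step of length $\epsilon$ moves $z/r$ to $z+\epsilon w'/(1+\epsilon\varrho)$. The derivatives of $G$ in this direction are therefore

$$
\begin{aligned}
D^2G&=\|w'\|^2-2\varrho\langle n,w'\rangle+\theta\varrho^2,\\
\tfrac12D^3G&=C[w',w',w']-3\varrho\|w'\|^2+3\varrho^2\langle n,w'\rangle-\theta\varrho^3 .
\end{aligned}
$$

Substituting $w'=w+\varrho n$ and using (10), we obtain $D^2G=\|w\|^2+\varrho^2\Delta$ and

$$
\tfrac12D^3G=C[w,w,w]+3\varrho\big(C[n,w,w]-\|w\|^2\big)+\tfrac32\varrho^2D\Delta[w]+\varrho^3\big(\tfrac12D\Delta[n]-\Delta\big). \tag{11}
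$$

Our aim is the inequality

$$\tfrac12|D^3G|\le(D^2G)^{3/2}+K|\varrho|\,D^2G. \tag{12}$$

*The case $p<2$.* Take $g$ from (3), so that $\Delta$ is given by (7). By symmetry, scaling and continuity we may assume $\rho=1$ and $x>0$. Write (6) as $n=n_1h+n_2v$, where $n_1\ge\omega$ and $n_2<0$. In the basis $h,v$ the form $C[n,\cdot,\cdot]$ has the matrix

$$\begin{pmatrix}n_1&n_2Q\\ n_2Q&n_1Q-n_2V\end{pmatrix}.$$

We have $V\ge0$ and $n_2^2Q\le n_2^2N\le a-n_1^2\le n_1^2$, since $a=(3-p)\omega^2$. Hence the matrix is positive semidefinite. As $\|n\|\le2$, this yields

$$\big|C[n,w,w]-\|w\|^2\big|\le\|w\|^2 .$$

Next, (7) and $L\ge1-s$ give

$$0\le\frac{s(1-s)}{\Delta}\frac{d\Delta}{ds}=2(1-s)+\frac{s(1-s)}{(1+\delta s)L}\le2. \tag{13}$$

The coordinate $s$ satisfies $Ds[h]=1-s$ and $Ds[d]=0$. Since $L\ge\delta$, (6) shows that $0\le Ds[n]\le s(1-s)$. Thus $0\le D\Delta[n]\le2\Delta$.

Also $\|Ds\|^2=(1-s)^2(1+\omega^2/N)\le(1-s)^2/\chi$. By (13) and (7),

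$$\|D\Delta\|^2\le\frac{4\Delta^2}{\chi s^2}\le4\Delta\,\frac{\beta(\alpha-\beta)(1+\delta)}{\delta}=4\Delta\,\frac{(2-p)(p+1)}{p^2}\le8\Delta .$$

With $y:=|\varrho|\sqrt\Delta$, the last three terms of (11) are together at most

$$|\varrho|\big(3\|w\|^2+3\sqrt2\,\|w\|y+y^2\big)\le\tfrac92|\varrho|\,(\|w\|^2+y^2)$$

in absolute value. This proves (12) with $K=9/2$.

*The case $p>2$.* Fix $\theta>\bar\gamma(p)$, and use Proposition 2.1 to choose a barrier $g$ with parameter strictly below $\theta$. Then $\Delta$ is bounded away from zero. By (10), the quantities $\|D\Delta\|$ and $D\Delta[n]$ are bounded, as is the norm of $C[n,\cdot,\cdot]$. Hence (11) gives (12) with some $K\ge1$ that does not depend on $l$.

*Summation.* In either case define $m$ and $b$ as in the statement, and let $F:=m\sum_iG(r,t_i,x_i)-b\ln r$. Fix a direction, let $M$ be the sum of the $l$ values $D^2G$, and put $R^2:=D^2F=mM+b\varrho^2$.

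Since $1/m+K^2/b=1$, the Cauchy–Schwarz inequality gives $\sqrt M+K|\varrho|\le R$. Since $b\ge1$, we also have $|\varrho|\le R$. Now (12) implies

$$\tfrac12|D^3F|\le mM(\sqrt M+K|\varrho|)+b|\varrho|^3\le R^3 .$$

The convex function $G$ is bounded below on bounded sets. Hence $F$ tends to infinity at the boundary of its domain, including the points with $r=0$. It is logarithmically homogeneous of degree $m\theta l+b=(\sqrt{\theta l}+K)^2$, and this degree is its parameter [8, Section 2.3.3]. The last term of (9) adds 1.

For $p>2$, let $l\to\infty$ and then let $\theta$ decrease to $\bar\gamma(p)$. □

### 3.2 A lower bound

When $t_i$ decreases, the unit ball of the local norm must shrink like $t_i$ in one direction and like $t_i^\alpha$ in another. Self-concordance limits how fast both can happen at once. The next proposition measures this without assuming that the barrier is symmetric, separable or homogeneous.

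**Proposition 3.2** *Let $p>1$, let $T,X\ge0$ satisfy $T^2+X^2=1$, and put $\Gamma:=T^3+3\alpha TX^2$. Then*

$$\sqrt{\nu(S_{p,l})}\ge\Gamma\sqrt l+\beta X^2\qquad\text{and}\qquad\sqrt{\nu(E_p^l)}\ge\Gamma\sqrt l,$$

*where $E_p^l$ is the product of $l$ copies of $E_p$.*

**Proof:** Let $F$ be a $\nu$-self-concordant barrier for $S:=S_{p,l}$. Denote the coordinate vectors by $\mathbf r,\mathbf t_i,\mathbf x_i$.

*Step 1: a family of centers.* Consider the vectors $\xi=(\xi_0,\dots,\xi_l)$ for which

$$r:=e^{\xi_0}\ge1,\qquad \sigma_i:=e^{-\xi_i}\ge8\nu^2,\quad i=1,\dots,l .$$

Let $z=z(\xi)=(r,t,x)$ minimize $F+\sigma^Tt$ on the bounded slice of $S$ with this value of $r$. Then

$$F_{t_i}(z)=-\sigma_i,\qquad F_{x_i}(z)=0, \tag{14}$$

and $z(\xi)$ is $C^2$ by the implicit function theorem. We write $\partial_j$ for $\partial/\partial\xi_j$, and $O(1)$ for quantities bounded independently of $\xi$.

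Since $(r,0,0)\in S$, Theorem 2.1(3) gives $\sigma^Tt\le\nu$. In particular $\sum_it_i\le1/(8\nu)$.

Let $h:=t_i\mathbf t_i$. Then $\|h\|\ge1$, because $z-h$ is not interior. On the other hand, $z+h$ is interior and $z+h+\frac12\mathbf t_i\in S$. Parts 4 and 3 of Theorem 2.1 give

$$-\sigma_it_i+\tfrac12\le DF(z+h)[h]\le2\nu t_i\le\tfrac14 .$$

Hence $\frac14\le\sigma_it_i\le\nu$, and so $\ln t_i=\xi_i+O(1)$.

*Step 2: the size of the Hessian.* Since $F_{x_i}=0$, Theorem 2.1(3) gives $t_i^\alpha r^\beta\|\mathbf x_i\|\le3\nu$. Part 2 then gives $|x_i|\le(1-\frac1{3\nu})t_i^\alpha r^\beta$.

Let $\Lambda$ be the diagonal matrix with entries $r$, $t_i$ and $t_i^\alpha r^\beta$ in the positions of $r$, $t_i$ and $x_i$. The constraints $(LPC)$ show that

$$\|w\|_\infty\le\frac1{6\nu}\quad\Longrightarrow\quad z\pm\Lambda w\in S\quad\Longrightarrow\quad\|w\|_\infty\le2,$$

where the middle condition refers to both signs. Parts 2 and 3 of Theorem 2.1 now yield

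$$\tfrac12\|w\|_\infty\le\|\Lambda w\|\le18\nu^2\|w\|_\infty\qquad\text{for all }w. \tag{15}$$

*Step 3: an orthonormal frame.* Fix $i$, and let $W$ be the span of the vectors $\mathbf t_j,\mathbf x_j$ with $j\ne i$. Apply Gram–Schmidt in the local inner product to a basis of $W$ followed by $\mathbf x_i,\mathbf t_i,\mathbf r$. Call the last three unit vectors $e_1,e_2,e_3$. With distances measured in the local norm, put

$$\pi_1:=-\ln\operatorname{dist}(\mathbf x_i,W),\qquad \pi_2:=-\ln\operatorname{dist}(\mathbf t_i,W+\mathbf R\mathbf x_i).$$

By (15) and Step 1,

$$\pi_1=\alpha\xi_i+\beta\xi_0+O(1),\qquad\pi_2=\xi_i+O(1). \tag{16}$$

Each squared distance is the minimum of $D^2F(z)[w,w]$ over a fixed affine subspace, attained at a multiple of $e_1$ or $e_2$ respectively. Differentiating this minimum with respect to $z$ gives

$$D\pi_j[\,\cdot\,]=-C[e_j,e_j,\cdot\,],\qquad j=1,2. \tag{17}$$

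Next we differentiate (14). The vector $\partial_iz$ has no $r$-component and is orthogonal to $W$ and $\mathbf x_i$, and $\langle\partial_iz,\mathbf t_i\rangle=\sigma_i$. The vector $\partial_0z$ has $r$-component $r$ and is orthogonal to every $\mathbf t_j$ and $\mathbf x_j$. Therefore $\partial_iz=A_ie_2$ and $\partial_0z=Be_3$, where $A_i,B>0$ and

$$
A_i^2=\sigma_i\,\partial_it_i=\sigma_it_i+\partial_i(\sigma_it_i),\qquad
B^2=r\,\partial_0F_r=-rF_r+\partial_0(rF_r). \tag{18}
$$

*Step 4: a pointwise inequality.* The unit vectors $h_\pm:=Te_2\pm Xe_1$ are orthogonal to $e_3$. The linear form $C[h_\pm,h_\pm,\cdot\,]$ has norm at most 1. Hence both points

$$\big(C[h_\pm,h_\pm,h_\pm],\ C[h_\pm,h_\pm,e_3]\big)$$

lie in the unit disc, and so does their midpoint. The terms that are odd in $X$ cancel in the midpoint. By (17) it equals $-(\partial_i\Phi_i/A_i,\ \partial_0\Psi_i/B)$, where

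$$\Phi_i:=T^3\pi_2+3TX^2\pi_1,\qquad\Psi_i:=T^2\pi_2+X^2\pi_1 .$$

The Cauchy–Schwarz inequality gives

$$\sqrt l\,\partial_i\Phi_i+\partial_0\Psi_i\le\sqrt{lA_i^2+B^2}. \tag{19}$$

*Step 5: averaging.* Average (19) over $i$ and over a coordinate cube of side $R$ in the region of Step 1. A partial derivative of a bounded function has mean $O(1/R)$ on such a cube. By (16), the left-hand side of (19) has mean $\Gamma\sqrt l+\beta X^2+O(1/R)$.

The functions $\sigma_it_i$ are bounded by Step 1, and $|rF_r|\le\sqrt\nu\,\|r\mathbf r\|$ is bounded by (15). Since $0\in S$, we also have

$$\sigma^Tt-rF_r=DF(z)[-z]\le\nu .$$

By (18), the mean of $\sum_iA_i^2+B^2$ is at most $\nu+O(1/R)$. By concavity of the square root, the right-hand side of (19) has mean at most $\sqrt{\nu+O(1/R)}$. Letting $R\to\infty$ proves the first claim.

For $E_p^l$, keep $r=1$ and omit $\xi_0$, $e_3$, $B$ and $\Psi_i$. The minimizer in Step 1 still exists. Indeed, $\sigma^Tt$ grows at least linearly at infinity on $E_p^l$, whereas Theorem 2.1(3) shows that $F$ decreases at most logarithmically along rays from an interior point. The rest of the proof is unchanged. □

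### 3.3 The optimal parameter

Combining the three propositions gives our main result.

**Theorem 3.1** *Let $1<p<2$ and $1/p+1/q=1$.*

1. *For every $l\ge1$ we have $\nu(E_p^l)=\gamma(p)l$. In particular, (3) is an optimal barrier for $E_p$.*
2. *For every $l\ge1$ the bounds (1) hold. Hence $\nu(S_{p,l})=\gamma(p)l+\Theta(\sqrt l)$ for fixed $p$.*
3. *For every $l\ge1$ we have $\nu(S_{q,l})\ge l$, and*

$$\limsup_{l\to\infty}\frac{\nu(S_{q,l})}{l}\le\bar\gamma(q)<\gamma(p).$$

**Proof:** In Proposition 3.2 take $T^2=1/(3-p)$ and $X^2=(2-p)/(3-p)$. Then

$$\Gamma=\frac{2T}{p}=\sqrt{\gamma(p)},\qquad \beta X^2=\frac{(p-1)(2-p)}{p(3-p)}.$$

This gives the lower bounds in parts 1 and 2. The upper bound in part 1 follows by adding $l$ copies of (3). The one in part 2 follows from Proposition 3.1, since $(y+\frac92)^2+1\le(y+5)^2$ for $y\ge0$.

For part 3, apply Propositions 3.1 and 3.2 to the exponent $q$, taking $T=1$. The maximum in (8) is less than 1, and $p+1\ge p(3-p)$. Therefore

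$$\bar\gamma(q)-1<\frac{(q-2)^2}{q(q-1)}=\frac{(2-p)^2}{p}\le\frac{(2-p)^2(p+1)}{p^2(3-p)}=\gamma(p)-1. \qquad\square$$

The parameter $4l+1$ of [1] drops to $3l+1$ with the power cone barrier of Chares [3]; see also Roy and Xiao [9]. The closest earlier work is that of Zhang, Fu and Dai [10], who determine the optimal logarithmically homogeneous parameter of a single three-dimensional power cone. That parameter is at least 2, so treating the $l$ power cones in $(LPC)$ separately costs at least $2l$. Hildebrand's canonical barrier [5], which is defined by a partial differential equation, gives the dimension bound $2l+1$. The barrier (9) improves on all of these when $l$ is large. It does not do so for small $l$, and we have not optimized the constant $K$.

On the lower side, counting independent active constraints as in [8, Section 2.3.4] gives only the factor 1. Lower bounds for the unlifted cone or ball are proved by Hildebrand [4], by Bubeck, Cohen, Lee and Li [2], and in [6]. No bound for those sets can give a factor above 1, because the unlifted cone has a barrier with parameter $l+1$ by [5]. Theorem 3.1 thus shows that, for $1<p<2$ and large $l$, the lifting itself raises the optimal parameter.

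Part 3 bears on the choice between the primal and dual problems, both of which are lifted in [1]. A cone and its dual have the same optimal logarithmically homogeneous parameter [8, Section 2.4], but the lifting destroys this symmetry. For example, $p=3/2$ requires at least $32l/27$, while the conjugate exponent $q=3$ needs at most $67l/64+o(l)$.

## 4 Conclusion

For $1<p<2$, the factor 4 in the barrier parameter of [1] can be lowered to $4/(p^2(3-p))$ and no further. The same number is the exact optimal parameter of the epigraph of $|x|^p$. For fixed $p$ in this range, the lifted cone costs an additional term of order $\sqrt l$.

We have not determined the coefficient of that term. For $p>2$ we have only shown that the best factor lies between 1 and $\bar\gamma(p)$. This is enough to conclude that, for large $l$, the larger of two conjugate exponents gives the lifted cone with the smaller optimal parameter.

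## References

[1] E. D. Andersen, C. Roos, and T. Terlaky. Notes on duality in second order and $p$-order cone optimization. AdvOl-Report 2000/8, McMaster University, 2000.

[2] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *Proc. STOC*, 2018. arXiv:1711.01328.

[3] R. Chares. *Cones and interior-point algorithms for structured convex optimization involving powers and exponentials*. PhD thesis, Université catholique de Louvain, 2009.

[4] R. Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. *Math. Programming*, 142:311–329, 2013.

[5] R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.*, 39(3):841–850, 2014.

[6] Improving the lower bound on the barrier parameter. Preprint, arXiv:2612.13010, 2026.

[7] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

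[8] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[9] S. Roy and L. Xiao. On self-concordant barriers for generalized power cones. Technical Report MSR-TR-2018-3, Microsoft Research, 2018.

[10] R.-J. Zhang, W. Fu, and Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. Preprint, arXiv:2611.06404, 2026.
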